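# The Number of Real $\mathcal B$-Eigenpairs of Random Tensors: A Threshold at Twice the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the real $\mathcal B$-eigenpairs of a Gaussian tensor of order $m$ and dimension $n\to\infty$, where $\mathcal B$ is the identity tensor of any even order $m'$. For symmetric tensors of every sufficiently large order, there is a sharp threshold at $m'=2m$. Below it, the expected number is asymptotic to an explicit constant times $\sqrt n\,(m-1)^{n/2}$; this range includes the H-eigenpairs. From $m'=2m$ on, the expected number is exponentially larger. Without symmetry, the same threshold holds in every order $m\ge3$. For symmetric tensors of orders three and four, the exponential excess starts earlier.

## 1. Introduction

Let $\mathcal A=(a_{i_1\ldots i_m})$ be a real tensor of order $m\ge3$ and dimension $n$. For $x\in\mathbb R^n$, write
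$$(\mathcal Ax^{m-1})_i=\sum a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1},\qquad x^{[q]}=(x_1^q,\ldots,x_n^q)^\top .$$
Throughout, $m'$ is even and $\mathcal Bx^{m'}=\sum_i x_i^{m'}$.

**Definition 1** (Cui et al., 2014; Chen et al., 2016). A pair $(x,\lambda)\in\mathbb R^n\times\mathbb R$ is a $\mathcal B$-eigenpair of $\mathcal A$ if
$$\mathcal Ax^{m-1}=\lambda x^{[m'-1]},\qquad \mathcal Bx^{m'}=1 .$$
We denote their number by $N$, counting $x$ and $-x$ once.

**Remark 1.** The choices $m'=2$ and $m'=m$ give the Z- and H-eigenpairs of Qi (2005) and Lim (2005).

**Definition 2.** In the *general model* ($\epsilon=0$), the entries of $\mathcal A$ are independent standard Gaussians. In the *symmetric model* ($\epsilon=1$), this tensor is averaged over all permutations of its indices.

Much is known about the number of Z-eigenpairs. Auffinger et al. (2013) found the asymptotics of $\mathbb EN$ in the symmetric model, and Breiding (2017, 2019) gave exact formulas in both models. For other orders $m'$, Chen et al. (2016) counted the complex eigenpairs of a generic pair of tensors. Chen, Lu and Sen (2026) obtained a variational formula for the exponential growth rate of critical points of a spin glass with a separable potential, a setting that corresponds to $m'>m$. To our knowledge, the asymptotics of $\mathbb EN$ were not known for any $m'>2$.

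Xu, Li and Li (2023) designed a feasible conjugate gradient method in which $m'$ is independent of $m$. On symmetrized random tensors with uniform entries, their method seldom reaches the largest eigenvalue, and they suggest the large number of eigenvalues as a cause. Their setting raises a question: *for the same random tensor, how does the number of real eigenpairs depend on the order of $\mathcal B$?*

In this paper we show that the growth rate does not depend on $m'$ until $m'$ reaches $2m$, apart from symmetric tensors of small order. Put
$$k=m-1,\qquad q=m'-1,\qquad K=\frac{q^2}{2q-1},$$
$$\kappa_0=k-K,\qquad \kappa_1=(k-K)\frac{(2q-1)!!}{(q!!)^2}-\frac{k^2}{m}+\frac12 .$$
For $m'<2m$ and $n\to\infty$, we obtain
$$\mathbb EN\sim\frac{(m-1)^{n/2}}{\sqrt{\kappa_0}}\quad(\epsilon=0,\ m\ge3),\qquad
\mathbb EN\sim2\sqrt{\frac{n}{\pi m\kappa_1}}\,(m-1)^{n/2}\quad(\epsilon=1,\ m\ge m_0),\tag{1.1}$$
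where $m_0$ is an absolute constant. For $m'\ge2m$, the ratio $\mathbb EN/(m-1)^{n/2}$ grows exponentially, in both models and for all $m\ge3$. For $m'=2$, (1.1) is the known result and holds for all $m\geq 3$, so we assume $m'\ge4$ in the proofs.

Some restriction on $m$ is necessary in the symmetric model. We do not determine the least $m_0$, and our estimates give a large one. For the remaining orders we count the eigenpairs in the center of the spectrum.

Section 2 expresses $\mathbb EN$ as an integral and estimates the integrand. Section 3 proves the main theorems. Section 4 discusses small orders, and Section 5 concludes.

## 2. An Integral Formula for the Number of Eigenpairs

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. Positive constants $c,C$ may depend on $m$ and $m'$, and $n$ is large.

Let $d=n-1$. If $\epsilon=0$, let $G$ be a $d\times d$ matrix of independent standard Gaussians. If $\epsilon=1$, let $G$ belong to the Gaussian orthogonal ensemble (GOE), with variance $1$ off the diagonal and $2$ on it. Define
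$$f(S)=\mathbb E|\det(G-S)|,$$
where $S$ is symmetric if $\epsilon=1$.

For $\epsilon=0$, $|\det G|$ is a product of independent chi variables, so $f(0)=2^{d/2}\Gamma(n/2)/\sqrt\pi$. For $\epsilon=1$, we use the classical formulas
$$f(sI)=2^{(n+1)/2}\Gamma(n/2)e^{s^2/4}\rho_n(s),\qquad \rho_n(s)\sim\sqrt n/\pi\ \text{ uniformly for }|s|\le n^{1/4}.\tag{2.1}$$
Here $\rho_n$ is the eigenvalue density, of total mass $n$, of the $n\times n$ GOE (Fyodorov, 2004; Forrester et al., 2006). Hence
$$a_n:=\frac{k^{n/2}f(0)}{m^{\epsilon/2}2^{n/2}\Gamma(n/2)}\sim
\begin{cases}k^{n/2}/\sqrt{2\pi},&\epsilon=0,\\ \pi^{-1}\sqrt{2n/m}\;k^{n/2},&\epsilon=1.\end{cases}\tag{2.2}$$

For a unit vector $x$, let $\beta=\|x^{[q]}\|$ if $\epsilon=0$, and $\beta=x^\top x^{[q]}$ if $\epsilon=1$. In both cases $n^{-(q-1)/2}\le\beta\le1$. For $t\ne0$, put
$$\varphi=\frac t\beta x^{[q]},\qquad S=\frac{qt}\beta\operatorname{diag}(x^{[q-1]}),\qquad Q=k\|\varphi\|^2-\epsilon\frac{k^2}mt^2 .$$
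Let the columns of $U$ and $U'$ be orthonormal bases of $x^\perp$ and $\varphi^\perp$, and set
$$S_*=U'^\top SU\quad(\epsilon=0),\qquad S_*=U^\top\Big(S+\frac{k-q}t\varphi\varphi^\top\Big)U\quad(\epsilon=1).$$
We have $|t|\le\|\varphi\|$, and $\|\varphi\|^2/|t|\le\|S\|$ when $\epsilon=1$. Therefore
$$Q\ge\frac km\|\varphi\|^2\ge\frac{t^2}2,\qquad \|S_*\|\le C\|S\|\le n^C|t|.\tag{2.3}$$

**Proposition 1.** *Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S$, and define*
$$\Lambda(E)=a_n\int_Ee^{-Q/2}\frac{f(S_*)}{f(0)}\,d\sigma(x)\,dt,\qquad E\subset\mathbb S\times\mathbb R .$$
*Then $\mathbb EN=\Lambda(\mathbb S\times\mathbb R)$. If $\epsilon=1$, then $\Lambda(|t|\le r)$ is the expected number of eigenpairs with $\sqrt{m/k}\,|\lambda|\le r\|x\|^m$.*

*Proof.* Let $V(x)=\sqrt{m^\epsilon/k}\,\mathcal Ax^{m-1}$. Then $2N$ is the number of zeros of $V(x)-\mu x^{[q]}$ on $\mathbb S\times\mathbb R$. This smooth Gaussian field has a nondegenerate law at every point. By the Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6), the intensity of its zeros is its density at $0$ times the conditional mean of its absolute Jacobian.

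Put $t=\mu\beta$. The covariance of $V(x)$ is $I/k+\epsilon xx^\top$, so its density at $\varphi$ is $(k/2\pi)^{n/2}m^{-\epsilon/2}e^{-Q/2}$. The Jacobian matrix has columns $-x^{[q]}$ and $(DV-S)U$.

If $\epsilon=0$, the matrix $DV\,U$ is standard Gaussian and independent of $V(x)$. The absolute Jacobian therefore has the law of $\beta|\det(G-S_*)|$.

If $\epsilon=1$, then $G=U^\top DV\,U$ is a GOE matrix independent of $V(x)$. Also $x^\top DV=kV^\top$ and $Sx=q\varphi$. Given $V(x)=\varphi$, the Jacobian is, up to sign,
$$\det\begin{pmatrix}\beta&(k-q)\varphi^\top U\\U^\top x^{[q]}&G-U^\top SU\end{pmatrix}=\beta\det(G-S_*).$$
The formula follows from $dt=\beta\,d\mu$ and the area $2\pi^{n/2}/\Gamma(n/2)$ of $\mathbb S$. Finally, $t=x^\top V(x)$ at a zero when $\epsilon=1$. ∎

We need three estimates of $f$. In Lemmas 1–3, $S$ is an arbitrary $d\times d$ matrix, symmetric if $\epsilon=1$. The first estimate is an upper bound.

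**Lemma 1.** *Let $\sigma_1,\ldots,\sigma_d$ be the singular values of $S$, and let $\Pi(r)=e^{-r}\prod_j(\sigma_j^2+r)$. Then*
$$\mathbb E\det(G-S)^2\le n^Ce^{\|S\|^2}f(0)^2,\qquad f(S)\le n^C\int_1^{2\sqrt n}\Pi(v^2)^{1/2}\,dv .$$

*Proof.* We may take $S=\operatorname{diag}(s_j)$. If $\epsilon=0$, distinct principal minors of $G$ are orthogonal in $L^2$, which gives $\mathbb E\det(G-S)^2=\int_0^\infty\Pi(r)\,dr$.

If $\epsilon=1$, we use a form of the duality for characteristic polynomials (Desrosiers, 2009):
$$\mathbb E\det(G-S)^2=\mathbb E\prod_j\big[(s_j+ig_1)(s_j+ig_2)+|z_1|^2+|z_2|^2\big].\tag{2.4}$$
Here $g_1,g_2$ are real and $z_1,z_2$ are complex independent standard Gaussians.

To check (2.4), write $\det(M)^2$ as the Berezin integral of $\exp(\psi_1^\top M\psi_2+\psi_3^\top M\psi_4)$, and put $p_{ab}=\psi_a^\top\psi_b$. Averaging over $G$ gives the factor
$$e^{-p_{12}^2/2-p_{34}^2/2-p_{13}p_{24}+p_{14}p_{23}}
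=\mathbb E\,e^{ig_1p_{12}+ig_2p_{34}+z_1p_{13}-\bar z_1p_{24}+z_2p_{14}+\bar z_2p_{23}}.$$
Each coordinate then contributes a $4\times4$ Pfaffian, which is the bracket in (2.4).

The bracket has modulus at most $s_j^2+r$, where $r=(g_1^2+g_2^2)/2+|z_1|^2+|z_2|^2$ has density $r^2e^{-r}/2$. Moreover $-1\le(\log\Pi)'\le d/r-1$. Thus, in both models,
$$\mathbb E\det(G-S)^2\le\int_0^\infty(1+r^2)\Pi(r)\,dr\le Cn^3\max\Pi .$$
The first claim follows from $\max\Pi\le e^{\|S\|^2}(d/e)^d$ and Stirling's formula. The maximum is attained at some $r_*\le d$, and $\Pi\ge e^{-2}\max\Pi$ on $[r_*+1,r_*+2]$. This gives the second claim. ∎

The next lemma evaluates $f$ for small $S$. We show that adding a randomly rotated small matrix has nearly the same effect as increasing the variance of $G$. Integration by parts on the group is a standard tool for such integrals (Collins et al., 2009).

**Lemma 2.** *Let $\bar s=\epsilon\operatorname{tr}S/d$. Uniformly for $\|S\|\le d^{1/20}$,*
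$$\frac{f(S)}{f(0)}=(1+o(1))\exp\Big(\frac{\operatorname{tr}S^\top S}{2d}-\frac{\bar s^2}4\Big).$$

*Proof.* Use the inner product $\langle M,M'\rangle=2^{-\epsilon}\operatorname{tr}M^\top M'$, for which $G$ is standard Gaussian. Put $S_0=S-\bar sI$. Let $Y=OS_0O'^\top$, where $O,O'$ are Haar distributed on $SO(d)$, independent if $\epsilon=0$ and equal if $\epsilon=1$.

The group acts irreducibly on the space $\mathcal M_0$ of all matrices ($\epsilon=0$) or of traceless symmetric matrices ($\epsilon=1$). Hence $Y$ has mean zero and covariance $\gamma I$ on $\mathcal M_0$, where
$$\gamma=d^{-2}\operatorname{tr}(S_0^\top S_0)\,(1+O(1/d)).$$
Let $P$ and $P'$ be the laws of $G+Y$ and $\sqrt{1+\gamma}\,G$. Then $f(S)=\int|\det(M+\bar sI)|\,dP(M)$. The function $L=\log(dP/dP')$ satisfies
$$\nabla L(M)=\mathbb E_MY-\frac\gamma{1+\gamma}M,$$
where $\mathbb E_M$ refers to Haar measure tilted by $e^{\langle M,Y\rangle}$.

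Let $\mathcal K$ be the convex set given by $\|M\|\le3\sqrt d$ and $\epsilon|\operatorname{tr}M|\le d$. Its complement has measure at most $e^{-cd}$ under $P$ and $P'$. Fix $M\in\mathcal K$ and a unit vector $H\in\mathcal M_0$. Regard $u=\langle H,Y\rangle$ and $u'=\langle M,Y\rangle$ as functions on the group, with the Frobenius metric, and put $\Xi=\nabla u\cdot\nabla u'$.

For an orthonormal basis $\{\xi\}$ of the skew-symmetric matrices, $\sum_\xi\xi Y\xi=(Y^\top-(\operatorname{tr}Y)I)/2$. It follows that $\Delta u=-d'u$, with $d'=d-1+\epsilon$. Integration by parts gives
$$d'\,\mathbb E_Mu=\mathbb E_M\Xi,\qquad \mathbb E_0\Xi=d'\gamma\langle H,M\rangle .$$

The function $\Xi$ is a fixed linear combination of traces of products of $H$, $M$ and two copies of $Y$, possibly transposed. Its Lipschitz constant is thus at most $C\sqrt d\,\|S\|^2$. On $SO(d)$ and $SO(d)^2$, centered $1$-Lipschitz functions are sub-Gaussian with variance parameter $C/d$ (Meckes, 2019, Chapter 5). The tilted measure has relative entropy at most $\max u'\le Cd^{3/2}\|S\|$. The entropy inequality therefore yields
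$$|\mathbb E_Mu-\gamma\langle H,M\rangle|\le\frac Cd\|S\|^2\big(d^{3/2}\|S\|\big)^{1/2}\le Cd^{-1/8}.$$
The remaining terms of $\nabla L$ are $O(\gamma\sqrt d+\gamma^2d)$. So $L$ is $Cd^{-1/8}$-Lipschitz on $\mathcal K$.

Extend $L|_{\mathcal K}$ to the whole space with the same Lipschitz constant, and let $b$ be the $P'$-mean of the extension. Gaussian concentration gives $P(\mathcal K)=e^b(1+o(1))$, so $b\to0$. It also shows that the set $\{M\in\mathcal K:|L-b|\le d^{-1/20}\}$ has a complement of $P'$-measure at most $e^{-cd^{3/20}}$. By Cauchy–Schwarz, the same holds for $P$.

Since $\|S\|^2\le d^{1/10}$, Lemma 1 and Cauchy–Schwarz show that this complement contributes $o(f(0))$ to the mean of $|\det(M+\bar sI)|$ under either law. Consequently,
$$f(S)=(1+o(1))(1+\gamma)^{d/2}f\big(\bar s(1+\gamma)^{-1/2}I\big)+o(f(0)).$$
Now use (2.1) and $\operatorname{tr}S_0^\top S_0=\operatorname{tr}S^\top S-d\bar s^2$. ∎

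The third lemma is a lower bound when $S$ has size $\sqrt d$. It follows the usual route to determinant asymptotics; see Ben Arous et al. (2022). By the *spectral law* of a matrix we mean the empirical law of its eigenvalues if $\epsilon=1$, and of its singular values taken with both signs if $\epsilon=0$.

**Lemma 3.** *Suppose that the spectral law of $S/\sqrt d$ converges weakly to $\nu$, and that $\int|s|^3d\nu$ is sufficiently small. Then*
$$\liminf\frac1n\log\frac{f(S)}{f(0)}\ge\frac12\int s^2d\nu-\frac14\Big(\int s\,d\nu\Big)^2-C\int|s|^3d\nu .$$

*Proof.* Let $M=(S-G)/\sqrt d$. By Pastur (1972) and Dozier and Silverstein (2007), its spectral law converges weakly in probability to a law $\mu$. The Stieltjes transform $g(z)$ of $\mu$ is the unique solution in the upper half-plane of
$$g=\int\frac{d\nu(s)}{s-z-g}.\tag{2.5}$$

We first bound the number $N_\eta$ of singular values of $M$ below $\eta$. Let $\psi'(s)=\min(s/\eta,1)$ and $\Psi(M)=\sum_j\psi(\sigma_j(M))$. The function $\Psi$ is convex, and its gradient is Lipschitz and has norm $O(\sqrt d)$. Gaussian integration by parts gives $\mathbb E\Delta\Psi(M)\le Cd^2$. On the block of small singular values, $\Psi$ is quadratic, so $\Delta\Psi\ge cN_\eta^2/\eta$ almost everywhere. Hence $\mathbb EN_\eta\le Cd\sqrt\eta$ for all $\eta>0$.

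The logarithm is therefore uniformly integrable near zero. Jensen's inequality and $f(0)=(d/e)^{d/2}e^{o(n)}$ give
$$\liminf\frac1n\log\frac{f(S)}{f(0)}\ge\frac12+\int\log|s|\,d\mu .$$
Next,
$$\int\log(s-z)\,d\mu=\int\log(s-z-g)\,d\nu+\frac{g^2}2,\tag{2.6}$$
because both sides have derivative $-g$ and their difference vanishes at $i\infty$.

By Rouché's theorem, $g(z)\to i+h$ as $z\to0$, where $h=O(\int|s|\,d\nu)$. Equation (2.5) then gives $h=\frac12\int s\,d\nu+O(\int s^2d\nu)$. For all real $s$,
$$\log(1+i(s-h))=i(s-h)+\tfrac12(s-h)^2+O(|s-h|^3).$$
Substituting this in (2.6) and taking real parts completes the proof. ∎

We now separate the coordinates in Proposition 1. For $\alpha>0$, let
$$T(u)=\int_0^u\sqrt{1+q^2\alpha^2s^{2q-2}}\,ds$$
be the signed arc length of the graph of $\alpha u^q$. A vector $X\ne0$ determines a pair $(x,t)$ through $x=X/\|X\|$ and $\varphi=\alpha X^{[q]}$. For a set $E$ of such pairs, let $E_\alpha$ consist of the corresponding $X$ with $1\le\|X\|\le2\sqrt n$.

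**Proposition 2.** *We have $\Lambda(|t|>n)\to0$. For every Borel set $E\subset\mathbb S\times(0,n]$,*
$$\Lambda(E)\le n^Ck^{n/2}\sup_{\alpha>0}\int_{E_\alpha}e^{-(\|X\|^2+Q)/2}\prod_{i=1}^n\frac{T'(X_i)\,dX_i}{\sqrt{2\pi}} .\tag{2.7}$$

*Proof.* For $|t|>n$, Lemma 1 and (2.3) bound the density of $\Lambda$ by $(n^C|t|)^ne^{-t^2/4}$. This proves the first claim.

Let $0<t\le n$ and $1\le v\le2\sqrt n$. The matrix $S_*$ is a compression of $S$ plus a matrix of rank at most one. So $\sigma_{j+1}(S_*)\le\sigma_j(S)$, with singular values in decreasing order, and
$$\prod_j(\sigma_j(S_*)^2+v^2)\le n^C\prod_i(S_{ii}^2+v^2).$$
Put $X=vx$ and $\alpha=t/(\beta v^q)$. Then $S_{ii}^2+v^2=v^2T'(X_i)^2$. Apply Lemma 1 and use
$$\frac{v^n\,dv\,d\sigma(x)}{2^{n/2}\Gamma(n/2)}=\frac v2\,\frac{dX}{(2\pi)^{n/2}} .$$
For fixed $X$, we have $dt\le n^Cd\alpha$ and $\alpha\le n^C$. This gives (2.7). ∎

Since $\Lambda$ is invariant under $t\mapsto-t$, it suffices to estimate it for $t>0$.

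## 3. Asymptotic Analysis

The threshold comes from the following elementary lemma.

**Lemma 4.** *For $u\ge0$,*
$$u\le T(u)\le u+\alpha u^q,\qquad T(u)^2\le u^2+K(\alpha u^q)^2 .$$
*Moreover, $k-K\ge1/5$ if $m'<2m$, and $k-K<0$ if $m'\ge2m$.*

*Proof.* The first bounds follow from $1\le T'\le1+q\alpha u^{q-1}$. The next is the Cauchy–Schwarz inequality $T(u)^2\le u\int_0^uT'^2$. If $m'<2m$, then $q\le2k-1$, and $k-K\ge(k-1)/(4k-3)\ge1/5$. Otherwise $K>q/2>k$. ∎

Let $T(X)$ be the vector with entries $T(X_i)$. For $m'<2m$, Lemma 4 gives
$$\|X\|^2+Q\ge\|T(X)\|^2+\tfrac15\|\varphi\|^2-\epsilon kt^2 .\tag{3.1}$$
In the variables $T(X_i)$, this bounds (2.7) by a Gaussian integral. The last term of (3.1) is the effect of symmetry. To control it, define
$$W(u)=(1+\tau^2)u^2+k(\alpha u^q-\tau u)^2,\qquad J(\alpha,\tau)=\sqrt{\frac2\pi}\int_0^\infty e^{-W(u)/2}\,T'(u)\,du .$$

**Lemma 5.** *There are absolute constants $m_0$ and $c>0$ such that, if $m\ge m_0$ and $4\le m'<2m$, then*
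$$J(\alpha,\tau)\le1-c\min(1,\tau^2)\qquad\text{for all }\alpha,\tau>0.\tag{3.2}$$

*Proof.* In this proof, constants are absolute and $k$ is large. Put $y=\alpha u^{q-1}$ and $h=k^{-1/3}$.

*Case 1: $\tau\ge h$.* Let $Y=\alpha u^q-\tau u$, so that $T'\le1+\tau+|Y'|$. The function $Y$ takes each value at most twice, and $W\ge kY^2$. So the term $|Y'|$ contributes at most $4/\sqrt k$ to $J$.

Let $\eta=k^{-1/12}$. Where $|y-\tau|\ge\eta\tau$, we have $W\ge k\eta^2\tau^2u^2$, so the term $1+\tau$ contributes at most $(1+\tau)/(\sqrt k\,\eta\tau)\le2\eta$. On the remaining set, $\log u$ ranges over an interval of length at most $C\eta$, and $(1+\tau)ue^{-W/2}\le C$. Thus $J\le C\eta\le1/2$.

For $\tau<h$, write $T=u\ell(y)$, where
$$\ell(y)=\int_0^1\sqrt{1+q^2y^2s^{2q-2}}\,ds .$$
By Lemma 4, $1\le\ell\le1+y$ and $\ell^2\le1+Ky^2$. We have $W=\omega T^2$, with
$$\omega=1+H/\ell^2,\qquad H=1+\tau^2+k(y-\tau)^2-\ell^2 .$$
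We shall find $y_1<y_2$, $a,b\in(0,1]$ and $g\in(0,1/2]$ such that
$$\omega\ge1+a\ \text{ for }y\le y_1,\qquad\omega\ge1-g\ \text{ for all }y,\qquad\omega\ge1+b\ \text{ for }y\ge y_2.\tag{3.3}$$

Let $T_1,T_2$ be the values of $T$ at $y_1,y_2$, and put $L_1=\sqrt{1-g}\,T_1$ and $L_2=\sqrt{1+b}\,T_2$. Let $\chi$ have density $\sqrt{2/\pi}\,s^2e^{-s^2/2}$ on $s>0$. Let $P_1,P_2,P_3$ be the probabilities that $\chi$ lies below, in, and above $[L_1,L_2]$. For any interval $I$,
$$\frac d{dr}\sqrt{\frac2\pi}\int_Ie^{-rT^2/2}dT=-\tfrac12r^{-3/2}\,\mathbb P(\chi\in\sqrt r\,I).$$
Applying this on the three intervals determined by $T_1,T_2$, we get from (3.3) that
$$6(1-J)\ge aP_1+bP_3-9gP_2.\tag{3.4}$$

*Case 2: $\tau<h$ and $q\le\sqrt k$.* Here $K\le\sqrt k$, so
$$H\ge\tfrac k2(y-\tau)^2-2\sqrt k\,\tau^2 .$$
If $|y-\tau|\ge\tau/2$, then $H\ge k(y-\tau)^2/4$ and $\ell^2\le1+9\sqrt k(y-\tau)^2$. Hence (3.3) holds with
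$$y_1=\tau/2,\quad y_2=3\tau/2,\quad a=b=\min(1,k\tau^2/32),\quad g=2\sqrt k\,\tau^2 .$$
Since $\ell(y)/y$ decreases and $q\ge3$, we have $L_2/L_1\le12$, and so $P_1+P_3\ge c$. Also $g/a\le Ck^{-1/6}$. Thus (3.4) gives (3.2).

*Case 3: $\tau<h$ and $q>\sqrt k$.* The two upper bounds on $\ell$ give
$$H\ge k\tau^2-2k\tau y+y^2/5,\qquad H\ge k(y-\tau)^2-2y-y^2 .$$
By the first, $H\ge-5k^2\tau^2$ everywhere, $H\ge k\tau^2/2$ for $y\le\tau/4$, and $H\ge y^2/10$ for $y\ge20k\tau$. By the second, $H\ge-5h$ for $y\le2h$, and $H\ge ky^2/5$ for $y\ge2h$. Using $1\le\ell\le1+y$, we obtain (3.3) with
$$y_1=\tau/4,\quad y_2=\min(20k\tau,2h),\quad a=\min(1,k\tau^2/4),\quad b=g=5\min(k^2\tau^2,h).$$
The middle interval is short:
$$\log\frac{L_2}{L_1}\le\frac{\log(80k)}{q-1}+\log(1+y_2)+\frac12\log\frac{1+g}{1-g}\le Ch .$$
In particular, $P_2\le1/2$.

If $L_2\le k^{1/10}$, then $P_2\le ChL_2^3e^{-L_2^2/2}$ and $P_3\ge cL_2e^{-L_2^2/2}$, so $P_2\le Ck^{-2/15}P_3$. If $L_2>k^{1/10}$, then $P_1\ge1/2$ and $P_2\le e^{-k^{1/5}/4}$, while $g\le20ka$. In either event, $9gP_2\le(aP_1+gP_3)/2$. By (3.4), $24(1-J)\ge\min(a,g)\ge\tau^2$. ∎

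We next count the eigenpairs in the center of the spectrum. This needs no lower bound on $m$. From now on, $\kappa=\kappa_\epsilon$ and $\delta=1/(100q)$.

**Theorem 3.** *Let $m\ge3$ and $4\le m'<2m$. In both models, for fixed $r>0$ and also for $r=n^\delta$,*
$$\Lambda(|t|\le r)\sim a_n\int_{-r}^re^{-\kappa t^2/2}\,dt .$$

*Proof.* Let $z=\sqrt n\,x$ and $\hat\mu_j=n^{-1}\sum_iz_i^j$, and let $\mu_j$ be the $j$th standard Gaussian moment. Call $x$ *typical* if $\max|z_i|\le n^{3\delta}$ and $|\hat\mu_j-\mu_j|\le n^{-1/8}$ for all $j\le2q$. The typical set has $\sigma$-measure $1-o(1)$.

Put $\hat\beta=\hat\mu_{2q}^{1/2}$ if $\epsilon=0$, and $\hat\beta=\hat\mu_{q+1}$ if $\epsilon=1$. Then
$$S=\frac{qt}{\hat\beta}\operatorname{diag}(z^{[q-1]}),\qquad\|\varphi\|^2=\frac{t^2\hat\mu_{2q}}{\hat\beta^2}.\tag{3.5}$$
For typical $x$ and $|t|\le n^\delta$, we have $\|S_*\|\le Cn^{3q\delta}\le d^{1/20}$. Passing from $S$ to $S_*$ changes the traces in Lemma 2 by $O(\|S\|+\|S\|^2)$. Since $q^2\mu_{2q-2}=K\mu_{2q}$ and $q\mu_{q-1}=\mu_{q+1}$,
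$$-\frac Q2+\frac{\operatorname{tr}S_*^\top S_*}{2d}-\frac\epsilon4\Big(\frac{\operatorname{tr}S_*}d\Big)^2=-\frac{\kappa t^2}2+o(1).\tag{3.6}$$
By Lemma 2, the typical $x$ give the stated main term.

For the other $x$, we use (2.7) and (3.1). The part with $\|\varphi\|>n^{2\delta}$ is at most
$$n^Ck^{n/2}\exp(Cn^{2\delta}-cn^{4\delta})=o(a_n).\tag{3.7}$$

Suppose instead that $\|\varphi\|\le n^{2\delta}$. By Lemma 4, $|X_i|\le|T(X_i)|$ and $\|T(X)-X\|\le n^{2\delta}$. Call a vector *good* if its entries are bounded by $n^{2\delta}$ and its first $2q$ empirical moments are within $n^{-1/4}$ of the Gaussian moments. If $T(X)$ is good, the empirical moments of $X$ and $T(X)$ differ by $O(n^{4q\delta-1/2})$, so $x=X/\|X\|$ is typical.

By truncation and Hoeffding's inequality, a standard Gaussian vector fails to be good with probability at most $e^{-cn^{4\delta}}$. Hence this part is also bounded by (3.7). ∎

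We can now prove the main result.

**Theorem 4.** *Let $4\le m'<2m$. Suppose that $\epsilon=0$ and $m\ge3$, or that $\epsilon=1$ and $m\ge m_0$. Then $\kappa>0$, and (1.1) holds.*

*Proof.* Lemma 4 gives $\kappa_0>0$. The ratio $R=(2q-1)!!/(q!!)^2$ equals $5/3$ at $q=3$, and at least doubles when $q$ increases by two. If $q\le k/2$, then $K\le3k/10$ and $(k-K)R>k$. If $q>k/2$, then $(k-K)R\ge R/5>k$ for large $k$. So $\kappa_1>0$, after enlarging $m_0$.

By Theorem 3, Proposition 2 and (2.2), it remains to show that $\Lambda(n^\delta<t\le n)=o(a_n)$.

If $\epsilon=0$, then $\|\varphi\|=t$. So (2.7) and (3.1) give the bound $n^Ck^{n/2}e^{-n^{2\delta}/10}$.

If $\epsilon=1$, completing the square gives
$$\sum_iW(X_i)=\|X\|^2+Q+m\|X\|^2(\tau-\tau_*)^2,\qquad\tau_*=\frac{kt}{m\|X\|}.$$
Since $1\le\|X\|\le2\sqrt n$, we have $n^{\delta-1/2}/3\le\tau_*\le n$, and
$$e^{-(\|X\|^2+Q)/2}\le C\sqrt n\int_{n^{\delta-1/2}/3}^{n+1}e^{-\sum_iW(X_i)/2}\,d\tau .$$
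Insert this in (2.7) and extend the integration to all $X\in\mathbb R^n$. For each $\tau$, the integral factors as $J(\alpha,\tau)^n$. Lemma 5 now gives the bound $n^Ck^{n/2}e^{-cn^{2\delta}}=o(a_n)$. ∎

The last theorem treats the other side of the threshold.

**Theorem 5.** *Let $m\ge3$ and $m'\ge4$. If $\kappa<0$, and in particular if $m'\ge2m$, there is $c>0$ such that*
$$\mathbb EN\ge e^{cn}(m-1)^{n/2}$$
*for all large $n$. For every $m'$, both models satisfy $\mathbb EN\le n^C(2m-1)^{n/2}$.*

*Proof.* If $m'\ge2m$, then $k-K<0$ by Lemma 4, so $\kappa_0$ and $\kappa_1$ are negative.

Fix a small $\theta>0$. Choose subsets of $\mathbb S$ of measure at least $1/2$ on which the empirical law of $z$, and its first $2q$ moments, converge uniformly to those of a standard Gaussian $Z$. Let $x$ lie in these sets, and let $\theta\sqrt n\le t\le\theta\sqrt n+1$.

By (3.5) and interlacing, the spectral law of $S_*/\sqrt d$ converges to the law of $\theta qZ^{q-1}/\lim\hat\beta$, symmetrized if $\epsilon=0$. Lemma 3 and the computation in (3.6) give, uniformly in $(x,t)$,
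$$\frac1n\log\Big(e^{-Q/2}\frac{f(S_*)}{f(0)}\Big)\ge-\frac{\kappa\theta^2}2-C\theta^3-o(1).$$
For small $\theta$ and large $n$, the right side is bounded below by a positive constant. Proposition 1 yields the lower bound.

For the upper bound, Lemma 4 and (2.3) give
$$\|T(X)\|^2\le(\|X\|+\|\varphi\|)^2\le(1+m/k)(\|X\|^2+Q).$$
The integral in (2.7) is therefore at most $(1+m/k)^{n/2}$. ∎

**Remark 2.** A generic tensor has $N_{\mathbb C}=n(m-1)^{n-1}$ complex eigenvalues when $m'=m$ (Qi, 2005). For H-eigenpairs, Theorem 4 becomes
$$\mathbb EN\sim\sqrt{\frac{2m-3}{m-2}\cdot\frac{N_{\mathbb C}}n}\quad(\epsilon=0,\ m\ge4),\qquad
\mathbb EN\sim2\sqrt{\frac{m-1}{\pi m\kappa_1}\,N_{\mathbb C}}\quad(\epsilon=1,\ m\ge m_0).$$
For $m<m'<2m$, the generic complex count grows like $(m'-1)^n$ (Chen et al., 2016). The real count in Theorem 4 is then exponentially smaller than its square root.

## 4. Symmetric Tensors of Small Order

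The table lists rounded values of $\kappa_1$. Blank entries are negative.

| | $m'=2$ | $4$ | $6$ | $8$ | $10$ | $12$ |
|---|---|---|---|---|---|---|
| $m=3$ | 0.167 | −0.500 | −4.100 | | | |
| $m=4$ | 0.250 | 0.250 | −0.817 | −11.18 | | |
| $m=5$ | 0.300 | 0.967 | 2.433 | 0.129 | −32.21 | |
| $m=6$ | 0.333 | 1.667 | 5.667 | 11.42 | 5.413 | −100.6 |

**Example 1.** For $(m,m')=(3,4)$, the general model has $\mathbb EN\sim\sqrt5\,2^{n/2}$. After symmetrization, $\kappa_1=-1/2$, and Theorem 5 gives exponentially more eigenpairs. The same happens at $(4,6)$, so the restriction on $m$ in Theorem 4 cannot be removed. For symmetric cubic tensors, the growth rate $2^{n/2}$ occurs only at $m'=2$.

**Example 2.** For symmetric quartic tensors, $\kappa_1=1/4$ for both Z- and H-eigenpairs. By Theorem 3, the center of the H-spectrum alone contains, in expectation, asymptotically as many eigenpairs as the whole Z-spectrum, namely $2\sqrt{n/\pi}\,3^{n/2}$.

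## 5. Conclusion

We have shown that the expected number of real $\mathcal B$-eigenpairs has a sharp threshold at $m'=2m$, and we have found its exact asymptotics below the threshold. This holds for general Gaussian tensors of every order $m\ge3$ and for symmetric ones of every sufficiently large order.

Finitely many symmetric cases remain undecided: those with $m<m_0$, $4\le m'<2m$ and $\kappa_1\ge0$. They include the H-eigenpairs of orders four, six and eight. In these cases we have the asymptotics in the center of the spectrum and the upper bound of Theorem 5, but we do not know whether the rest of the spectrum is negligible. When $\kappa_1>0$, the scalar inequality (3.2) would suffice.
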